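\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\calL}{\mathcal L}
\newcommand{\cW}{\mathcal W}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\jb}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title{Heavy-Tailed Sampling without a Growing Clock}
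\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anchored Langevin dynamics (ALD) samples a polynomial-tailed target at an
exponential rate by using a clock that grows quadratically at infinity.
Non-reversible anchored Langevin dynamics (NALD) adds a circulation, which
improves the rate that the clock provides. We ask whether the circulation can
replace the clock. For possibly non-differentiable doubling densities on
$\R^d$, $d\geq2$, we determine exactly when some diffusion with coefficients
of linear growth is geometrically ergodic: the target must have a finite moment
of positive order and satisfy
$\pi(|x|>R)\leq C(\log R)\,\pi(R<|x|\leq2R)$. In every such case, NALD with a
\emph{bounded} clock and an explicit circulation is geometrically ergodic.
Reversible diffusions need the same inequality without the logarithm, so the
circulation covers strictly more targets than the quadratic clock. For every
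Student-$t$ law, our sampler has additive noise and a globally Lipschitz drift.
It converges exponentially fast in total variation although it has no $L^2$
spectral gap, and its Euler--Maruyama scheme reaches accuracy $\delta$ in
$O(\delta^{-1}\log\delta^{-1})$ steps for every tail index.
\end{abstract}

\section{Introduction}

Let $d\geq2$, write $\jb{x}=(1+|x|^2)^{1/2}$, and suppose that we wish to draw
samples from
\begin{equation}\label{eq:target}
 \pi(dx)=Z^{-1}e^{-U(x)}\,dx,\qquad x\in\R^d,
\end{equation}
where the density decays polynomially. The model case is the Student-$t$ law
$\pi(x)\propto\jb{x}^{-d-\nu}$ with tail index $\nu>0$. For this target the
\textit{overdamped Langevin dynamics}
\begin{equation}\label{eq:old}
 dX_t=-\nabla U(X_t)\,dt+\sqrt2\,dW_t
\end{equation}
is not geometrically ergodic \cite{RT96}. Its total variation (TV) distance to
$\pi$ decays like $t^{-\nu/2+o(1)}$ \cite{FR05,BM24}.

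The usual remedy is to run the dynamics faster in the tails.
\textit{Anchored Langevin dynamics} (ALD) \cite{GNZZ25} chooses a smooth anchor
$U_0$, and runs the Langevin dynamics of $U_0$ with the \textit{clock}
$a=e^{U-U_0}$. Tempered Langevin diffusions are the case where $a$ is a power of
$\pi$. For asymptotically power-law targets they are now well understood: in
the nonexplosive range, convergence is exponential exactly when $a$ grows at
least like $|x|^2$ \cite{RS02,FR05,BM24,MX26}. The same weight appears in the
Poincar\'e inequalities of \cite{BL09}. Other remedies transform the space
\cite{JG12,BM26}, use stable noise \cite{HMW21}, or combine position-dependent
rates with a velocity variable \cite{FNZ26,MN26}.

Ali, Wang, Wang and Zhu \cite{AWWZ26} recently introduced
\textit{non-reversible anchored Langevin dynamics} (NALD):
\begin{equation}\label{eq:nald}
 dX_t=\left[-a(X_t)\nabla U_0(X_t)+\alpha c(X_t)\right]dt+\sqrt{2a(X_t)}\,dW_t,
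 \qquad c=e^UJ\nabla\psi.
\end{equation}
Here $J$ is a divergence-free skew-symmetric matrix field and $\psi$ is a stream
potential. They show that the circulation $c$ cannot worsen the TV rate, the
large deviations or the asymptotic variance. Their TV bound assumes that the
reversible dynamics has a spectral gap, and in their heavy-tailed examples the
gap comes from a clock that is at least quadratic. A reversible gap is likewise
present in the classical theory of non-reversible perturbations
\cite{HHS05,LNP13} and in the whole-space construction of \cite{FLLX26}. When
there is no gap, \cite{GRW26} bounds the gain from non-reversible lifts, and
finds it to be of square-root order.

One feature of \eqref{eq:nald} is not used in the heavy-tailed analysis of
\cite{AWWZ26}: the stream potential may be chosen independently of the anchor,
so the current may cross the level sets of the target. This leads to our
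question. \emph{Can the circulation do the work of the clock?} We keep the
growth allowed by the quadratic clock, namely coefficients of size $O(|x|)$,
since explicit schemes are typically unstable beyond it.

The answer is yes. For the Student-$t$ law, any $\nu>0$ and any $\alpha\neq0$,
we show that
\begin{equation}\label{eq:student}
 dX_t=\left[-\frac{(d+\nu)X_t}{\jb{X_t}^2}+\alpha v(X_t)\right]dt+\sqrt2\,dW_t,
 \qquad
 v(x)=\jb{x}e_d+\frac{d+\nu-1}{d-1}\cdot\frac{x_dx-|x|^2e_d}{\jb{x}},
\end{equation}
preserves $\pi$ and is geometrically ergodic. Its drift is globally Lipschitz.
Informally, $v$ is a fountain. It throws mass outward along $e_d$ and brings it
back from the direction $-e_d$. An excursion to radius $R$ has probability of
order $R^{-\nu}$ but lasts only a time of order $\log R$.

The closest earlier mechanism is \textit{noise-induced stabilization}
\cite{GHW11,AKM12,HM15}. There, a planar flow such as $\dot z=z^2$ with additive
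noise converges exponentially fast to a law with polynomial tails. Those drifts
are superlinear, and the invariant law is an output of the model. We have to
preserve a prescribed law, in any dimension, with a drift of linear growth. We
take from those works the idea of building a Lyapunov function along the flow,
with a diffusive correction near the outgoing ray.

This paper makes the following contributions.
\begin{enumerate}[leftmargin=2em]
 \item Among doubling densities, we characterize the targets for which some
 diffusion with coefficients of linear growth is geometrically ergodic. For all
 of them, NALD with a bounded clock suffices (Theorem~\ref{thm:main}). Both the
 linear growth and a non-canonical stream potential are needed
 (Remark~\ref{rem:sharp}).
 \item The criterion is weaker than the reversible one by a logarithmic factor
 (Theorem~\ref{thm:reversible}). There are smooth targets for which a Lipschitz
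 drift with additive noise converges exponentially fast, while no reversible
 diffusion with coefficients of linear growth does
 (Corollary~\ref{cor:separation}).
 \item The TV rate $\rho_\alpha$ and the $L^2$ rate $\lambda_\alpha$ are compared
 in \cite{HHS05,AWWZ26} through
 $\rho_\alpha\geq\lambda_\alpha\geq\lambda_0=\rho_0$, and
 \cite[Section~4]{HHS05} asks when the first inequality is an equality. Our
 Lipschitz samplers have $\rho_\alpha>0=\lambda_\alpha$
 (Theorem~\ref{thm:nogap}). A Markov chain with this behavior was given in
 \cite{KM12}.
 \item For smooth targets, the Euler--Maruyama scheme of the Lipschitz sampler
 has TV error $O(e^{-\rho k\eta}+\eta)$ after $k$ steps of size $\eta$, even
 when the target has no mean (Theorem~\ref{thm:euler}).
\end{enumerate}

Section~\ref{sec:main} states the two criteria and constructs the circulations.
The criteria are proved in Section~\ref{sec:convergence}.
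Section~\ref{sec:gap} treats the spectral gap, and Section~\ref{sec:euler} the
discretization. Section~\ref{sec:examples} contains examples, and
Section~\ref{sec:conclusion} discusses what remains open.

\section{Main Results}\label{sec:main}

We write $A\lesssim B$ if $A\leq CB$, and $A\asymp B$ if
$A\lesssim B\lesssim A$. Constants may depend on $d$, the target and the
dynamics, but not on the position, the time or the step size. A smooth function
belongs to $S^k$ if $|\nabla^jf|\lesssim\jb{x}^{k-j}$ for each $j\geq0$. In
particular, a vector field in $S^1$ is globally Lipschitz. We use $\pi$ for both
the target and its density.

\subsection{Criteria for geometric ergodicity}

\begin{assumption}[Doubling density]\label{ass:doubling}
The potential $U$ is locally Lipschitz, $e^{-U}$ is integrable, and
$|U(x)-U(x')|$ is bounded over all pairs with $\jb{x}\leq\jb{x'}\leq2\jb{x}$.
\end{assumption}

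This assumption is in force throughout. It covers every locally Lipschitz
density comparable to $\jb{x}^{-d-\nu}$, including the anisotropic non-smooth
target of \cite[Section~7.1]{AWWZ26}, and it does not require a tail index.

We call an anchor \textit{regular} if $U-U_0$ is bounded and
$\nabla U_0\in S^{-1}$. Its clock satisfies $a\asymp1$. Regular anchors always
exist (Lemma~\ref{lem:profile}). If $\nabla U\in S^{-1}$, the doubling property
is automatic and we may take $U_0=U$, so that $a\equiv1$.

Set $\pi_{\rm sh}(R)=\pi(R<|x|\leq2R)$. We use four tail conditions, in which
$R'\geq R\geq2$:
\begin{enumerate}[label=\textup{(T\arabic*)},leftmargin=3.5em]
 \item $\int|x|^p\,d\pi<\infty$ for some $p>0$;
 \item $\pi(|x|>R)\lesssim(\log R)\,\pi_{\rm sh}(R)$;
 \item $\pi_{\rm sh}(R')\lesssim\pi_{\rm sh}(R)$;
 \item $\pi(|x|>R)\lesssim\pi_{\rm sh}(R)$.
\end{enumerate}
A diffusion $dX_t=b(X_t)\,dt+\Sigma(X_t)\,dW_t$ on $\R^d$ is \textit{admissible}
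if it preserves $\pi$, its coefficients are locally Lipschitz, and
$|b|+|\Sigma|\lesssim\jb{x}$. A diffusion with semigroup $P_t$ is
\textit{geometrically ergodic} if, for some $\rho>0$ and some finite measurable
function $g$,
\begin{equation}\label{eq:geometric}
 \TV(P_t(x,\cdot),\pi)\leq g(x)e^{-\rho t},\qquad x\in\R^d,\ t\geq0.
\end{equation}

\begin{theorem}[The circulation replaces the clock]\label{thm:main}
The following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.5em]
 \item Some admissible diffusion is geometrically ergodic.
 \item Conditions \textup{(T1)} and \textup{(T2)} hold.
 \item There are a smooth divergence-free skew-symmetric field $J$ and a smooth
 $\psi$ such that, for every regular anchor and every $\alpha\neq0$, NALD
 \eqref{eq:nald} is admissible and satisfies, for some $C,\rho>0$,
 \begin{equation}\label{eq:main}
  \TV(P_t(x,\cdot),\pi)\leq C\jb{x}e^{-\rho t},\qquad x\in\R^d,\ t\geq0.
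 \end{equation}
\end{enumerate}
If \textup{(T1)} and \textup{(T3)} hold, then \textup{(iii)} holds with
$e^{U_0}J\nabla\psi\in S^1$. If in addition $\nabla U\in S^{-1}$, the anchor
$U_0=U$ gives additive noise and a globally Lipschitz drift.
\end{theorem}

For comparison, we record what reversible dynamics can achieve. This statement
is a form of the classical Hardy criterion \cite{Mu72}.

\begin{theorem}[Reversible criterion]\label{thm:reversible}
Some reversible admissible diffusion is geometrically ergodic if and only if
\textup{(T4)} holds. In that case one can use ALD with $a\asymp\jb{x}^2$.
\end{theorem}

\subsection{Tail profiles}

Put $r=|x|$ and $s=\log r$. A \textit{profile} is a smooth function
$m:[0,\infty)\to(0,\infty)$ such that every derivative of $\log m$ of positive
order is bounded and
\[
 m(s)\asymp r^de^{-U(x)},\qquad r\geq1.
\]
Let $M(s)=\int_s^\infty m(t)\,dt$. Polar coordinates and the Lipschitz property
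of $\log m$ give
\begin{equation}\label{eq:profile}
 m(s)\asymp\pi_{\rm sh}(e^s),\qquad M(s)\asymp\pi(|x|>e^s),\qquad
 e^{-Cs}\lesssim m(s)\lesssim M(s).
\end{equation}
Thus, for $t\geq s\geq1$, conditions (T1)--(T4) read respectively
\[
 M(s)\lesssim e^{-ps}\text{ for some }p>0,\qquad M(s)\lesssim s\,m(s),\qquad
 m(t)\lesssim m(s),\qquad M(s)\lesssim m(s).
\]

\begin{lemma}[Profiles]\label{lem:profile}
\textup{(i)} A profile and a regular anchor exist.
\textup{(ii)} Condition \textup{(T4)} implies \textup{(T1)} and \textup{(T3)},
and these two together imply \textup{(T2)}.
\textup{(iii)} Under \textup{(T1)} and \textup{(T3)}, some profile satisfies
\begin{equation}\label{eq:decreasing}
 -m'(s)\gtrsim m(s)/s\qquad\text{for large }s.
\end{equation}
\end{lemma}

\begin{proof}
(i) The sequence $\ell_k=dk-U(e^ke_d)$, $k\geq0$, has bounded increments, and
$|d\log r-U(x)-\ell_k|$ is bounded for $|s-k|\leq1$. Interpolate it linearly,
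extend it by a constant to the left, and mollify. This defines $\log m$. A
regular anchor is $U_0=d\log\jb{x}-\log m(\log\jb{x})$.

(ii) Under (T4) we have $-M'\gtrsim M$, which gives (T1). Also
$m(t)\lesssim M(t)\leq M(s)\lesssim m(s)$ for $t\geq s$. Under (T1) and (T3),
choose $K>1$ so large that $M(Ks)\lesssim e^{-pKs}\lesssim m(s)$. Then
$M(s)=\int_s^{Ks}m+M(Ks)\lesssim s\,m(s)$.

(iii) By (T3), replacing $\ell_k$ with $\min_{j\leq k}\ell_j$ changes it by a
bounded amount. This gives a nonincreasing profile $m_0$. Set
$m(s)=m_0(s)+\int_s^\infty m_0(t)(1+t)^{-1}dt$. By (T2), $m\asymp m_0$. All
derivatives of $m$ are $O(m_0)$, so $m$ is a profile, and $-m'\geq m_0/(1+s)$.
\end{proof}

\subsection{Axisymmetric stream currents}

Fix a profile $m$, a regular anchor $U_0$ and $\alpha>0$. Put $n=d-1$ and
\[
 x=(y,z)\in\R^n\times\R,\qquad w=z/r,\qquad \sigma=|y|/r=\sqrt{1-w^2}.
\]
The generator of \eqref{eq:nald} is
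\begin{equation}\label{eq:generator}
 \calL_\alpha=a\left(\Delta-\nabla U_0\cdot\nabla+D\right),
 \qquad D=\alpha v\cdot\nabla,\qquad v=e^{U_0}J\nabla\psi.
\end{equation}
For $r\geq1$, the function $h=\alpha e^{U_0}m(s)r^{-d}$ satisfies $h\asymp1$ and
$|\nabla^jh|\lesssim r^{-j}$.

We build the current from one smooth function $F>0$ on $\R^d$. Set $G=F^{1/n}$
and $Y_i=Gy_i$ for $1\leq i\leq n$, and define
\begin{equation}\label{eq:J}
 \psi=Y_n,\qquad
 \zeta'\cdot J\zeta=\det(\nabla Y_1,\dots,\nabla Y_{n-1},\zeta,\zeta'),
 \qquad\zeta,\zeta'\in\R^d.
\end{equation}
This is a Nambu bracket \cite{Na73}. For $d=2$, $J$ is the constant rotation
matrix. For $d=3$, it is the cross-product tensor $J\zeta=\nabla Y_1\times\zeta$
used in \cite{AWWZ26}.

\begin{proposition}[Stream representation]\label{prop:stream}
The field $J$ is skew-symmetric and divergence-free, and
\begin{equation}\label{eq:current}
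 J\nabla\psi=F\cdot\left(-y\,\partial_z\log G,\ 1+y\cdot\nabla_y\log G\right),
 \qquad Dy=-(D\log G)\,y.
\end{equation}
If $F$ and $f$ depend only on $(|y|,z)$, and $\Psi=F|y|^n$ and $f$ are written
as functions of $(s,w)$, then for $y\neq0$ and $r>1$,
\begin{equation}\label{eq:bracket}
 Df=\frac{h}{nm\sigma^{n-2}}
 \left(\partial_s\Psi\,\partial_wf-\partial_w\Psi\,\partial_sf\right).
\end{equation}
\end{proposition}

\begin{proof}
Skew-symmetry is clear. The $j$th column of $J$ is the cofactor vector of the
$d-1$ gradients $\nabla Y_1,\dots,\nabla Y_{n-1},\nabla x_j$, so it is
divergence-free by the Piola identity. Since $\nabla Y_i=Ge_i+y_i\nabla G$,
multilinearity gives
\[
 \zeta\cdot J\nabla\psi=\det(\nabla Y_1,\dots,\nabla Y_n,\zeta)
 =G^n\zeta_d+G^{n-1}\sum_{i=1}^ny_i(\zeta_d\,\partial_iG-\zeta_i\,\partial_zG).
\]
This is the first identity in \eqref{eq:current}. Taking $\zeta=\nabla Y_i$
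shows that $D(Gy_i)=0$, which is the second. With $\varrho=|y|$, the first
identity gives
$J\nabla\psi\cdot\nabla f=(n\varrho^{n-1})^{-1}\,\partial(\Psi,f)/\partial(\varrho,z)$.
The Jacobian $\partial(s,w)/\partial(\varrho,z)$ equals $\varrho/r^3$, and
\eqref{eq:bracket} follows.
\end{proof}

\subsection{Fountains}

Call a smooth function \textit{tame} if
$|\nabla^jf|\leq C_js^{C_j}r^{-j}$ for all $j\geq0$ and all large $r$. A function
of $(s,w)$ is tame if it and each of its partial derivatives are bounded by
powers of $s$. Let $\Gamma_\pm=\{\pm z>0,\ \sigma<s^{-2}\}$ be thin
neighborhoods of the two half-axes. The next definition lists what the
convergence proof needs. The phase $\varphi$ in it decreases from $1$ to $0$ as
a trajectory turns around.

\begin{definition}[Fountain]\label{def:fountain}
A smooth function $F>0$ that depends only on $(|y|,|z|)$ is a \textit{fountain}
if there are a function $\varphi$ with values in $[0,1]$ and a constant $c_0>0$
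such that, for large $r$:
\begin{enumerate}[label=\textup{(F\arabic*)},leftmargin=3.5em]
 \item $\log F$ and $\varphi$ are tame, $m/s\lesssim Fr^n\lesssim m$, and
 $|v|\lesssim r$;
 \item $D\varphi\leq0$ and $s\,D\varphi+(1-2\varphi)\,Ds\leq-c_0$;
 \item $F=mr^{-n}$ and $\varphi=1$ on $\Gamma_+$, and $\varphi=0$ on $\Gamma_-$.
\end{enumerate}
\end{definition}

Changing $\alpha>0$ or the regular anchor multiplies $D$ by a positive function
comparable to $1$. Hence the definition does not depend on these choices. For a
decreasing profile, a radial $F$ is enough.

\begin{proposition}[Lipschitz fountain]\label{prop:radial}
Suppose that $m$ satisfies \eqref{eq:decreasing}. Let $F>0$ be smooth, radial,
and equal to $mr^{-n}$ for large $r$. Then $F$ is a fountain and $v\in S^1$.
\end{proposition}

\begin{proof}
We have $e^{U_0}F\asymp\jb{x}$ and $\nabla U_0,\nabla\log F\in S^{-1}$. Hence
$e^{U_0}F\in S^1$, and $v\in S^1$ by \eqref{eq:current}. For large $r$ we have
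$\Psi=m\sigma^n$, so \eqref{eq:bracket} gives
\begin{equation}\label{eq:radial}
 Ds=hw,\qquad -Dw=-\frac{hm'}{nm}\,\sigma^2\gtrsim\frac{\sigma^2}{s}.
\end{equation}
Let $\varphi$ be a smooth nondecreasing function of $w$ with
$\varphi(-w)=1-\varphi(w)$, $\varphi=1$ on $[3/4,1]$, and $\varphi'>0$ on
$[-1/2,1/2]$. Both $-sD\varphi$ and $(2\varphi-1)Ds$ are nonnegative. The first
is bounded away from zero when $|w|\leq1/2$, and the second when $|w|\geq1/2$.
This proves (F2). Conditions (F1) and (F3) are immediate.
\end{proof}

In general, a light shell may be followed by much heavier ones. It limits the
flux, and a flux spread over the whole sphere would then move too slowly. We
therefore confine the radial motion to two narrow jets. Between the jets,
trajectories move along spheres.

\begin{proposition}[General fountain]\label{prop:general}
Under \textup{(T2)}, a fountain exists.
\end{proposition}

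\begin{proof}
\emph{The current.} For $s\geq1$, set
$\Phi(s)=\varepsilon_0\int_s^\infty m(t)t^{-1}dt$. By (T2), we can fix
$\varepsilon_0>0$ so that $\Phi\leq2^{-n-2}m$. Integrating over $[s,s+1]$ shows
that $\Phi\gtrsim m/s$. Since $\Phi'=-\varepsilon_0m/s$, all derivatives of
$\log\Phi$ of positive order are bounded, and $-\Phi'/\Phi\gtrsim1/s$. Define
\[
 u=\frac{m(s)}{\Phi(s)}\,\sigma^n.
\]
Then $u\lesssim s\sigma^n$, so $u<1/2$ on $\Gamma_\pm$ for large $s$. Moreover,
$u\leq4$ forces $\sigma\leq1/2$, and hence $|w|>1/2$.

Choose a smooth $\chi$ with $\chi(u)=u$ on $[0,1]$, $0\leq\chi'\leq1$, and
$\chi'=0$ on $[2,\infty)$. For large $r$, put
\[
 F=mr^{-n}\,\frac{\chi(u)}{u},\qquad\text{so that}\qquad\Psi=\Phi\,\chi(u),
\]
and extend $F$ to $\R^d$ with a radial cutoff. On $\{u\leq1\}$ we have
$F=mr^{-n}$, so $F$ is smooth across the axis. Also $m/s\lesssim Fr^n\leq m$.
Using $\partial_wu=-n(m/\Phi)w\sigma^{n-2}$ in \eqref{eq:bracket}, we find
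\begin{equation}\label{eq:jets}
 Ds=h\chi'(u)w,\qquad Du=-h\frac{\Phi'}{\Phi}\chi(u)w,\qquad
 Dw=-\frac{\varepsilon_0h\chi(u)}{ns\,\sigma^{n-2}}\quad\text{on }\{u\geq2\},
\end{equation}
where the first two identities hold for all $u$. In addition,
$|\partial_s\Psi|\lesssim\Phi u=m\sigma^n$, so $|Dw|\lesssim\sigma^2$
everywhere. Since $v$ lies in the plane spanned by $(y,0)$ and $e_d$,
\[
 |\alpha v|^2=r^2\left[(Ds)^2+(Dw)^2/\sigma^2\right]\lesssim r^2.
\]

\emph{The phase.} Choose smooth $\beta_1,\beta_2$ with values in $[0,1]$. Let
$\beta_1$ be nonincreasing, equal to $1$ on $[0,1/2]$ and to $0$ on
$[4,\infty)$, with $\beta_1'<0$ on $[1,3]$. Let $\beta_2$ be $0$ on $[0,2]$ and
$1$ on $[3,\infty)$. Set $\varphi=(\varphi_1+\varphi_2)/2$, where
\[
 \varphi_1=\frac{1+\operatorname{sgn}(w)\beta_1(u)}2,\qquad
 \varphi_2=\frac1{N(s)}\int_{-1}^w\beta_2(u(s,t))\,(1-t^2)^{(n-2)/2}\,dt,
\]
and $N(s)$ is the same integral over $[-1,1]$. Because $u>4$ for $|w|\leq1/2$,
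the function $\varphi_1$ is smooth and $N\asymp1$. Each $\varphi_i$ is at least
$1/2$ for $w\geq0$ and at most $1/2$ for $w\leq0$. On $\{u\leq2\}$ we have
$\varphi_2=\mathbf 1_{\{w>0\}}$, and $\varphi_1$ has the same value on
$\{u\leq1/2\}$. This gives (F3).

The functions $\varphi_1$, $\varphi_2$ and $\log(\chi(u)/u)$ are locally
constant on $\{u<1/2\}$. Elsewhere $\sigma\geq s^{-2}$, so each derivative in
$s$ or $w$ costs at most a power of $s$. These functions are therefore tame,
which completes (F1).

By \eqref{eq:jets}, and because $Ds=0$ on $\{u\geq2\}$,
\[
 D\varphi_1=\frac h2\,\frac{|\Phi'|}{\Phi}\,\beta_1'(u)\chi(u)|w|\leq0,\qquad
 D\varphi_2=-\frac{\varepsilon_0h\chi(u)\beta_2(u)}{nsN(s)}\leq0,\qquad
 (1-2\varphi)Ds\leq0.
\]
On $\{u\leq1\}$ we have $|1-2\varphi|\geq1/2$ and $|Ds|\gtrsim1$. On
$\{1\leq u\leq3\}$ we have $-D\varphi_1\gtrsim1/s$. On $\{u\geq3\}$ we have
$-D\varphi_2\gtrsim1/s$. This proves (F2).
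\end{proof}

\section{Non-Asymptotic Convergence Analysis}\label{sec:convergence}

\subsection{Sufficiency}

\begin{theorem}[Convergence of fountains]\label{thm:fountain}
Assume \textup{(T1)} and \textup{(T2)}. Let $F$ be a fountain, and define
$J,\psi$ by \eqref{eq:J}. For every regular anchor and every $\alpha\neq0$,
NALD is admissible and satisfies \eqref{eq:main}.
\end{theorem}

The proof rests on three lemmas and on Harris' theorem in the following form
\cite{HM11}. Write $\|\mu\|_V=\int V\,d|\mu|$. Suppose that a Markov kernel $Q$
and a function $V\geq1$ satisfy $QV\leq\theta V+L$ with $\theta<1$. Suppose also
that $Q(x,\cdot)\geq\delta_0\mu_0$ whenever $V(x)\leq R$, where $\delta_0>0$,
$\mu_0$ is a probability measure, and $R>2L/(1-\theta)$. Then all probability
measures $\mu,\mu'$ that integrate $V$ satisfy
\begin{equation}\label{eq:harris}
 \|(\mu-\mu')Q^k\|_V\leq Ce^{-\rho k}\|\mu-\mu'\|_V,
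\end{equation}
with $C,\rho>0$ depending only on $\theta,L,R,\delta_0$.

\begin{lemma}[Drift criterion]\label{lem:drift}
Assume \textup{(T1)}. Consider \eqref{eq:nald} with smooth $U_0,J,\psi$ and
coefficients of linear growth, where the anchor need not be regular. Suppose
that a smooth $\cW\geq0$ satisfies $\cW\asymp s$, $a|\nabla\cW|^2\lesssim1$ and
$-\calL_\alpha\cW\gtrsim1$ for large $r$. Then the diffusion is admissible and
\eqref{eq:main} holds.
\end{lemma}

\begin{proof}
The equation is well posed. Since $\pi a\propto e^{-U_0}$ and
$\nabla\cdot(J\nabla\psi)=0$, we have $\int\calL_\alpha f\,d\pi=0$ for all
$f\in C_c^\infty$. For a well-posed martingale problem, this identity implies
that $\pi$ is invariant \cite[Theorem~4.9.17]{EK86}.

Let $V=e^{\varepsilon\cW}$. For small $\varepsilon>0$ we have $V\lesssim\jb{x}$,
$\pi(V)<\infty$, and
\[
 \calL_\alpha V=\varepsilon V\left(\calL_\alpha\cW+\varepsilon a|\nabla\cW|^2\right)
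 \leq-C^{-1}V+C.
\]
Thus $P_1V\leq\theta V+L$ with $\theta<1$. The level sets of $V$ are compact.
The minorization holds on them because the diffusion killed outside a large
ball has a continuous positive transition density in that ball. Now apply
\eqref{eq:harris} to $P_1$ and use that the TV distance to $\pi$ is
nonincreasing in time.
\end{proof}

The conserved quantity $-\log(G|y|)$ measures how far out a streamline goes. It
is infinite on the axis, and only the noise can remove a particle from the
outgoing half-axis. To account for this, we smooth the logarithm by the heat
flow. For a standard Gaussian vector $\xi$ in $\R^n$ and $\tau>0$, let
\[
 \Lambda(y,\tau)=\E\log|y+\sqrt\tau\,\xi|.
\]

\begin{lemma}[Smoothed logarithm]\label{lem:log}
We have
\begin{equation}\label{eq:heat}
 \partial_\tau\Lambda=\tfrac12\Delta_y\Lambda,\qquad
 y\cdot\nabla_y\Lambda+\tau\Delta_y\Lambda=1,
\end{equation}
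and, for $i+j\geq1$,
\begin{equation}\label{eq:heat-bounds}
 \left|\Lambda-\tfrac12\log(|y|^2+\tau)\right|\lesssim1,\qquad
 |\partial_\tau^i\nabla_y^j\Lambda|\lesssim(|y|^2+\tau)^{-i-j/2}.
\end{equation}
\end{lemma}

\begin{proof}
The first identity is the heat equation. The second follows by differentiating
$\Lambda(\lambda y,\lambda^2\tau)=\Lambda(y,\tau)+\log\lambda$ at $\lambda=1$.
By this scaling and the heat equation, it suffices to prove
\eqref{eq:heat-bounds} for $\tau=1$ and $i=0$. Write $\log|y|=f_1+f_2$, where
$f_1$ is integrable with compact support, $\nabla f_2\in S^{-1}$, and
$f_2-\log\jb{y}$ is bounded. Gaussian convolution turns $f_1$ into a Schwartz
function. It preserves both properties of $f_2$, since
$\jb{y+\xi}^{\pm1}\leq2\jb{y}^{\pm1}\jb{\xi}$.
\end{proof}

The smoothing variance should be the total variance that the conserved vector
$Gy$ will still accumulate along the axis, expressed in the current units of
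$y$. Put
\[
 G_+(s)=m(s)^{1/n}e^{-s},\qquad\gamma=-(\log G_+)',\qquad\omega(s)=h(e^se_d),
\]
and define
\begin{equation}\label{eq:tau}
 \tau(s)=2\int_s^\infty\frac{G_+(t)^2}{G_+(s)^2}\,\frac{dt}{\omega(t)},
 \qquad\text{so that}\qquad\tau'=2\gamma\tau-\frac2\omega.
\end{equation}
Under (T2), $m(t)\lesssim M(s)\lesssim s\,m(s)$ for $t\geq s\geq1$. Hence
$1\lesssim\tau\lesssim s^2$. The functions $\gamma$ and $1/\omega$ are bounded
together with their derivatives, so $|\tau^{(j)}|\lesssim\tau$ for every $j$.
From now on, $\Lambda$ and its partial derivatives are evaluated at
$(y,\tau(s))$, and $o(1)$ denotes a quantity that tends to zero uniformly as
$r\to\infty$.

\begin{lemma}[Lyapunov function]\label{lem:lyapunov}
Assume \textup{(T1)} and \textup{(T2)}, and let $F$ be a fountain. For large $r$
and a constant $K$, set
\begin{equation}\label{eq:W}
 H=-\log G-\Lambda,\qquad \cW=K\varphi H+(1-2\varphi)s,\qquad
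 \Xi=K\varphi\,\Delta_y\Lambda.
\end{equation}
If $K$ is large enough, then for large $r$ we have $KH\geq3s$ and
$s\leq\cW\lesssim s$, all derivatives of $\cW$ of positive order are bounded,
and
\begin{equation}\label{eq:cancel}
 \Delta\cW=-\Xi+o(1),\qquad K\varphi\,DH=\Xi+o(1),\qquad
 D\cW\leq-c_0+\Xi+o(1).
\end{equation}
\end{lemma}

\begin{proof}
By (T1), \eqref{eq:profile} and (F1), $-\log(Fr^n)\asymp s$. By
\eqref{eq:heat-bounds}, $-C\leq\Lambda\leq s+C$. Therefore
\[
 H=-\tfrac1n\log(Fr^n)+(s-\Lambda)\asymp s.
\]
Fix $K$ with $KH\geq3s$. Then $\cW=\varphi(KH-s)+(1-\varphi)s$ lies between $s$
and $Cs$.

In the chain rule for $x\mapsto\Lambda(y,\tau(s))$, every term that contains a
derivative of $\tau(s)$ is $O(1/r)$, by \eqref{eq:heat-bounds} and
$|\tau^{(j)}|\lesssim\tau$. The remaining terms $\nabla_y^j\Lambda$, $j\geq1$,
are bounded. In a derivative of $\cW$, each term in which a tame factor is
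differentiated is $O(s^C/r)$. This proves the derivative bounds and the first
statement in \eqref{eq:cancel}.

By \eqref{eq:current} and \eqref{eq:heat},
\begin{align}
 DH&=-(D\log G)(1-y\cdot\nabla_y\Lambda)-\tau'\,Ds\,\partial_\tau\Lambda\notag\\
 &=-\left(\tau\,D\log G+\tfrac12\tau'\,Ds\right)\Delta_y\Lambda.\label{eq:DH}
\end{align}
We consider three regions. On $\Gamma_+$, (F3) gives $G=G_+(s)$. Thus
$D\log G=-\gamma\,Ds$, and \eqref{eq:bracket} gives $Ds=hw=\omega+O(|y|/r)$.
Inserting \eqref{eq:tau} into \eqref{eq:DH}, we obtain
\[
 DH=\frac{Ds}{\omega}\,\Delta_y\Lambda
 =\Delta_y\Lambda+O\left(\frac{|y|}{r(|y|^2+\tau)}\right)=\Delta_y\Lambda+o(1).
\]
Outside $\Gamma_+\cup\Gamma_-$, we have $|\Delta_y\Lambda|\lesssim s^4r^{-2}$,
while the bracket in \eqref{eq:DH} is $O(s^C)$ by (F1). Hence $DH$ and
$\Delta_y\Lambda$ are both $o(1)$ there. On $\Gamma_-$, $\varphi=0$. This proves
the second statement in \eqref{eq:cancel}.

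Finally,
\begin{equation}\label{eq:product}
 D\cW=(KH-2s)\,D\varphi+(1-2\varphi)\,Ds+K\varphi\,DH.
\end{equation}
Since $KH-2s\geq s$ and $D\varphi\leq0$, (F2) gives the third statement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fountain}]
Since $F$ is even in $z$, the reflection $z\mapsto-z$ changes the sign of the
field $J\nabla\psi$ in \eqref{eq:current}. The reflected target has the same
profile, and the reflected anchor is regular for it. We may therefore assume
$\alpha>0$. Extend $\cW$ to a smooth nonnegative function on $\R^d$. As
$\nabla U_0\cdot\nabla\cW=o(1)$, equations \eqref{eq:generator} and
\eqref{eq:cancel} give
\[
 \calL_\alpha\cW\leq a\left(-c_0+o(1)\right).
\]
The clock satisfies $a\asymp1$, and the drift has linear growth by (F1). Hence
Lemma~\ref{lem:drift} applies.
\end{proof}

\subsection{Necessity}

Linear growth limits both the speed of a particle and the flux through a shell.
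These two limits produce (T1) and (T2). Part (i) below is a standard comparison
of tails, as in \cite{Ha09}, and part (iii) is essentially
\cite[Theorem~5]{HHS05}.

\begin{lemma}[Consequences of geometric ergodicity]\label{lem:necessary}
Consider a nonexplosive diffusion with locally Lipschitz coefficients and
generator $\calL$, which preserves $\pi$ and satisfies \eqref{eq:geometric}.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.5em]
 \item If $V\geq1$ is $C^2$ and $\calL V\leq AV+C$ with $A>0$, then
 $\pi(V>\lambda)\lesssim\lambda^{-\rho/(A+\rho)}$ for $\lambda\geq1$.
 \item If the diffusion is admissible, then \textup{(T1)} and \textup{(T2)} hold.
 \item If it is reversible, then $-\calL\geq\rho$ on the space $L_0^2(\pi)$ of
 mean-zero functions.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a bounded set $B$ with $\pi(B)>0$ on which $g$ is bounded, and let
$\mu=\pi(\cdot\mid B)$. Then
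\begin{equation}\label{eq:warm}
 \mu P_t\leq\pi/\pi(B),\qquad\TV(\mu P_t,\pi)\lesssim e^{-\rho t}.
\end{equation}

(i) It\^o's formula and localization give $\mu P_tV\lesssim e^{At}$. Hence
$\pi(V>\lambda)\lesssim e^{At}/\lambda+e^{-\rho t}$. Take
$t=\log\lambda/(A+\rho)$.

(ii) Part (i) with $V=\jb{x}^2$ gives (T1). Let $f_s(x)=f(e^{-s}x)$, where $f$ is
smooth, takes values in $[0,1]$, vanishes on $\{|x|\leq1/2\}$, and equals $1$ on
$\{|x|\geq1\}$. By linear growth, $\calL f_s$ is bounded uniformly in $s\geq1$.
It is supported in a single shell, so
\begin{equation}\label{eq:flux}
 \pi(|\calL f_s|)\lesssim m(s).
\end{equation}
For large $s$ we have $\mu(f_s)=0$. Dynkin's formula and \eqref{eq:warm} then
give
\[
 M(s)\lesssim\pi(f_s)\lesssim\int_0^t\mu P_{t'}|\calL f_s|\,dt'+e^{-\rho t}
 \lesssim t\,m(s)+e^{-\rho t}.
\]
Take $t=Ks$, with $K$ so large that $e^{-\rho Ks}\lesssim m(s)$. This is (T2).

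(iii) Let $f_0$ be bounded and vanish outside a set on which $g$ is bounded.
Then $f=f_0-\pi(f_0)$ satisfies $\pi(fP_tf)=\pi(f_0P_tf)\leq C_fe^{-\rho t}$.
The spectral measure of $f$ for $-\calL$ is therefore carried by
$[\rho,\infty)$. Such functions are dense in $L_0^2(\pi)$.
\end{proof}

We can now prove the two criteria.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:necessary}(ii) shows that (i) implies (ii).
Proposition~\ref{prop:general} and Theorem~\ref{thm:fountain} show that (ii)
implies (iii), and (iii) clearly implies (i). Under (T1) and (T3),
Lemma~\ref{lem:profile} gives (T2) and a profile satisfying
\eqref{eq:decreasing}. We may then use the fountain of
Proposition~\ref{prop:radial}, for which $v\in S^1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reversible}]
For a reversible, admissible and geometrically ergodic diffusion,
Lemma~\ref{lem:necessary}(iii) and \eqref{eq:flux} give, for large $s$,
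\[
 M(s)\lesssim\Var_\pi(f_s)\leq\rho^{-1}\pi(-f_s\calL f_s)\lesssim m(s).
\]
Conversely, assume (T4). Take $\alpha=0$ and a smooth anchor equal to
$(d-2)s-\log m(s)$ for large $r$. Then $a\asymp\jb{x}^2$ and the coefficients
have linear growth. On functions of $s$, the generator is
$\calL_0f=ar^{-2}(mf')'/m$ for large $r$. Choose $\cW$ with
$\cW'(s)=M(s)/m(s)\asymp1$. Then $\calL_0\cW=-ar^{-2}$ and
$a|\nabla\cW|^2\lesssim1$. Since (T4) implies (T1), Lemma~\ref{lem:drift}
applies.
\end{proof}

\begin{remark}[What cannot be relaxed]\label{rem:sharp}
(i) No admissible diffusion with $|b|+|\Sigma|=o(|x|)$ is geometrically ergodic.
Otherwise $\calL\jb{x}^p\leq\rho\jb{x}^p+C_p$ for every $p$, and
Lemma~\ref{lem:necessary}(i) gives $M(s)\lesssim e^{-ps/2}$. For large $p$ this
contradicts \eqref{eq:profile}.

(ii) With a regular anchor, the canonical choice $\psi=e^{-U_0}$ of
\cite{AWWZ26} is never geometrically ergodic, whatever $J$ and $\alpha$ are.
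Indeed, $d\log\jb{x}-C\leq U_0\leq C\log\jb{x}+C$, so for small $\varepsilon$
the function $e^{\varepsilon U_0}$ has bounded first and second derivatives.
The canonical current annihilates functions of $U_0$. Hence
$V=\exp(e^{\varepsilon U_0})$ satisfies $\calL_\alpha V\lesssim V$.
Lemma~\ref{lem:necessary}(i) would then give $\pi$ a stretched exponential tail,
again contradicting \eqref{eq:profile}.
\end{remark}

\section{Total Variation Rate versus Spectral Gap}\label{sec:gap}

For NALD, let $\rho_\alpha$ be the supremum of the $\rho\geq0$ for which a bound
\eqref{eq:geometric} holds. Let $\lambda_\alpha$ be the supremum of the
$\lambda\geq0$ for which $\|P_t\|_{L^2_0(\pi)}\lesssim e^{-\lambda t}$. The TV
bounds of \cite{HHS05,AWWZ26} are derived from $\lambda_\alpha>0$. The next
result shows that \eqref{eq:main} cannot be obtained in that way.

\begin{theorem}[Geometric ergodicity without a gap]\label{thm:nogap}
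Consider NALD with a regular anchor and any smooth current for which
$v=e^{U_0}J\nabla\psi$ has bounded first and second derivatives. Then
$\|P_t\|_{L_0^2(\pi)}=1$ for all $t\geq0$ and $\alpha\in\R$. In particular,
under \textup{(T1)} and \textup{(T3)}, the fountain of
Proposition~\ref{prop:radial} satisfies
\[
 \rho_\alpha>0=\lambda_\alpha=\lambda_0=\rho_0\qquad\text{for every }\alpha\neq0.
\]
\end{theorem}

\begin{proof}
The flow $\phi_t$ of $\alpha v$ preserves $\pi_0\propto e^{-U_0}$, and
$\pi_0\asymp\pi$. Fix a smooth $g\geq0$ supported in $\{1/4\leq|x|\leq4\}$ and
equal to $1$ on $\{1/2\leq|x|\leq2\}$. For $R,T\geq1$, set
\[
 g_R=g(\cdot/R),\qquad m_R=m(\log R),\qquad f=\int_0^Tg_R\circ\phi_t\,dt.
\]
There is a $t_0\in(0,1)$, independent of $R$, such that $\phi_t$ maps
$\{R\leq|x|\leq3R/2\}$ into $\{g_R=1\}$ for $0\leq t\leq t_0$. Since $g_R\geq0$,
\[
 \pi_0(f^2)=\int_0^T\!\!\int_0^T\pi_0\left(g_R\cdot g_R\circ\phi_{|t-t'|}\right)dt\,dt'
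 \gtrsim Tm_R.
\]
On the other hand, $Df=g_R\circ\phi_T-g_R$, so $\pi_0((Df)^2)\lesssim m_R$. The
constants in these two bounds do not depend on $T$ or $R$.

The first two derivatives of $\phi_t$ are bounded for $t\leq T$. Hence
$|\nabla f|+|\nabla^2f|\leq C_T/R$. The support of $f$ lies in
$\{R/C_T\leq\jb{x}\leq C_TR\}$, whose mass is at most $C_T'm_R$ and tends to
zero as $R\to\infty$. In particular $\Var_\pi(f)/\pi(f^2)\to1$, by
Cauchy--Schwarz. Using \eqref{eq:generator} and $a\asymp1$, we conclude that
\[
 \limsup_{R\to\infty}\frac{\pi((\calL_\alpha f)^2)}{\Var_\pi(f)}\lesssim\frac1T.
\]
Since $\|P_tf-f\|_{L^2(\pi)}\leq t\|\calL_\alpha f\|_{L^2(\pi)}$ and $T$ is
arbitrary, the norm of $P_t$ on $L_0^2(\pi)$ is $1$. Thus
$\lambda_\alpha=\lambda_0=0$. Lemma~\ref{lem:necessary}(iii) gives $\rho_0=0$,
and Theorem~\ref{thm:fountain} gives $\rho_\alpha>0$.
\end{proof}

\section{Discretization Analysis}\label{sec:euler}

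Guarantees for discretized NALD are left open in \cite{AWWZ26}. We prove one for
the Lipschitz fountain with $U_0=U$. The Euler--Maruyama scheme is
\begin{equation}\label{eq:euler}
 x_{k+1}=x_k+\eta\,b(x_k)+\sqrt{2\eta}\,\xi_{k+1},\qquad b=-\nabla U+\alpha v,
\end{equation}
where the $\xi_k$ are independent standard Gaussian vectors in $\R^d$. Let
$Q_\eta$ be its transition kernel.

\begin{theorem}[Error of the Euler--Maruyama scheme]\label{thm:euler}
Assume $\nabla U\in S^{-1}$, \textup{(T1)} and \textup{(T3)}. Take $U_0=U$, a
fountain as in Proposition~\ref{prop:radial}, and $\alpha\neq0$. There are
$C,\rho,\eta_0>0$ such that, for all $0<\eta\leq\eta_0$, $x_0\in\R^d$ and
$k\geq0$,
\[
 \TV(\Law(x_k),\pi)\leq C\jb{x_0}e^{-\rho k\eta}+C\eta.
\]
In particular, accuracy $\delta\leq1/2$ is reached in
$O(\delta^{-1}\log(\jb{x_0}/\delta))$ steps.
\end{theorem}

We follow the usual route through a drift condition and a minorization
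\cite{MSH02}. The drift condition needs care, because $D\cW$ is unbounded in
general and a step has length of order $\eta|x|$. The following three lemmas are
stated under the hypotheses of the theorem, for all sufficiently small $\eta$.
By reflection we assume $\alpha>0$.

\begin{lemma}[Discrete drift]\label{lem:discrete-drift}
For small $\varepsilon>0$, the function $V=e^{\varepsilon\cW}$ satisfies
$Q_\eta V\leq(1-\eta/C)V+C\eta$.
\end{lemma}

\begin{proof}
Let $r=|x|$ be large, put $x(t)=x+t\alpha v(x)$ for $0\leq t\leq\eta$, and write
$x'=x(\eta)$. A dot denotes the derivative along this segment. By
\eqref{eq:current}, the $y$-component of $\alpha v$ is $\kappa y$ with
$\kappa\in S^0$. Thus $y(t)=(1+t\kappa(x))y$ and $r(t)=(1+O(\eta))r$. The vector
$\alpha v(x)-\alpha v(x(t))$ is $O(\eta r)$, and its $y$-component is
$O(\eta|y|)$. For a radial fountain, $\nabla H=-(\nabla_y\Lambda,0)+O(1/r)$. With
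\eqref{eq:heat-bounds}, this gives at the point $x(t)$
\[
 \dot s=Ds+O(\eta),\qquad\dot H=DH+O(\eta),\qquad\dot\Xi=O(1).
\]
For the angle there is an exact formula:
\[
 \dot w=\frac{\dot z\,|y(t)|^2-z(t)\,y(t)\cdot\dot y}{r(t)^3}
 =(1+t\kappa(x))\,\frac{r^3}{r(t)^3}\,(Dw)(x).
\]
By \eqref{eq:radial}, $-\dot w\gtrsim\sigma^2/s$ at $x(t)$. The argument of
Proposition~\ref{prop:radial} now gives $\dot\varphi\leq0$ and
$s\dot\varphi+(1-2\varphi)Ds\leq-c_1$ at $x(t)$, for some $c_1>0$. We apply the
product rule \eqref{eq:product} to $\dot\cW$, use \eqref{eq:cancel}, and
integrate:
\begin{equation}\label{eq:transport-step}
 \cW(x')-\cW(x)\leq\eta\left[-c_1+\Xi(x')+o(1)+C\eta\right].
\end{equation}

The rest of the step is $\zeta=-\eta\nabla U(x)+\sqrt{2\eta}\,\xi$. All
derivatives of $\cW$ of positive order are bounded, so
$|\nabla^3V(x'+\zeta)|\lesssim V(x')e^{C|\zeta|}$ for every $\zeta$, uniformly in
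$\varepsilon\leq1$. Taylor's formula and \eqref{eq:cancel} yield
\[
 \frac{\E V(x'+\zeta)}{V(x')}
 \leq1+\varepsilon\eta\left[-\Xi(x')+o(1)+C\varepsilon\right]+C\eta^{3/2}.
\]
Combining this with \eqref{eq:transport-step}, we obtain
\[
 \log\frac{Q_\eta V(x)}{V(x)}
 \leq\varepsilon\eta\left[-c_1+o(1)+C\varepsilon\right]+C\eta^{3/2}.
\]
Choose $\varepsilon$ small, then $r$ large, then $\eta$ small. This proves the
claim outside a fixed ball. Inside the ball, Taylor's formula gives
$Q_\eta V\leq V+C\eta$, which suffices because $V$ is bounded there.
\end{proof}

\begin{lemma}[Uniform minorization]\label{lem:minorization}
Let $N=\lceil1/\eta\rceil$. For every $R$, the density of $Q_\eta^N(x,\cdot)$ at
$x'$ has a positive lower bound that is uniform in $|x|,|x'|\leq R$ and in
$\eta$.
\end{lemma}

\begin{proof}
Let $Z_0=x,\dots,Z_N=x'$ be the bridge of the random walk with increments
$\sqrt{2\eta}\,\xi_k$. The density in question is the
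$\mathcal N(x,2N\eta I_d)$ density at $x'$ multiplied by $\E e^A$, where
\[
 A=\sum_{k=0}^{N-1}\left[\tfrac12b(Z_k)\cdot(Z_{k+1}-Z_k)-\tfrac\eta4|b(Z_k)|^2\right].
\]
We have $\E|b(Z_k)|^2\leq C_R$, $\E|x'-Z_k|^2\leq C_R(N-k)\eta$, and
$\E[Z_{k+1}-Z_k\mid Z_k]=(x'-Z_k)/(N-k)$. Hence
\[
 |\E A|\leq C_R\sum_{k=0}^{N-1}\left(\sqrt{\frac{\eta}{N-k}}+\eta\right)\leq C_R'.
\]
Since $1\leq N\eta\leq2$, Jensen's inequality finishes the proof.
\end{proof}

The bias cannot be estimated by the usual moment bounds, since $b$ may fail to
be $\pi$-integrable. We compare densities instead.

\begin{lemma}[One-step defect]\label{lem:defect}
The density of $\pi Q_\eta$ satisfies $|\pi Q_\eta-\pi|\leq C\eta^2\pi$
pointwise.
\end{lemma}

\begin{proof}
Since $b\in S^1$, the map $T_t=\mathrm{id}+tb$ is a diffeomorphism for small
$t$, with $\jb{T_tx}\asymp\jb{x}$. It pushes $\pi$ forward to the density
$p_t=(\pi/\det\nabla T_t)\circ T_t^{-1}$. Put $A_t=(\nabla T_t)^{-\top}$. For any
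smooth family $f_t$,
\[
 \nabla(f_t\circ T_t^{-1})=(A_t\nabla f_t)\circ T_t^{-1},\qquad
 \partial_t(f_t\circ T_t^{-1})=(\partial_tf_t-b\cdot A_t\nabla f_t)\circ T_t^{-1}.
\]
Consider the families for which $f_t/\pi$ and all its $t$-derivatives are bounded
in $S^0$. This class contains $\pi/\det\nabla T_t$. It is preserved by both
operations on the right, because $b\in S^1$ and $\nabla U\in S^{-1}$. Since
$\pi\circ T_t^{-1}\asymp\pi$, we obtain
$|\partial_t^i\nabla^jp_t|\lesssim\pi$ for all $i,j$.

The density of $\pi Q_t$ is $e^{t\Delta}p_t$. At $t=0$ it equals $\pi$, and its
first derivative is $\Delta\pi-\nabla\cdot(\pi b)=0$. Its second derivative is
$e^{t\Delta}(\Delta+\partial_t)^2p_t$, whose absolute value is at most
$Ce^{t\Delta}\pi$. Finally, $e^{t\Delta}\pi\lesssim\pi$ for $t\leq1$ because
$\nabla U$ is bounded. Taylor's formula in $t$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:euler}]
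Take $\varepsilon$ so small that also $V\lesssim\jb{x}$ and $\pi(V)<\infty$. By
Lemmas~\ref{lem:discrete-drift} and \ref{lem:minorization}, \eqref{eq:harris}
applies to $Q_\eta^N$ with constants independent of $\eta$. Since
$Q_\eta^jV\lesssim V$ uniformly in $j$, after adjusting $\rho$ we get
\[
 \|(\mu-\mu')Q_\eta^k\|_V\lesssim e^{-\rho k\eta}\|\mu-\mu'\|_V,\qquad k\geq0.
\]
In particular,
$\|\Law(x_k)-\pi Q_\eta^k\|_V\lesssim\jb{x_0}e^{-\rho k\eta}$. By
Lemma~\ref{lem:defect},
\[
 \|\pi Q_\eta^k-\pi\|_V\leq\sum_{j=0}^{k-1}\|(\pi Q_\eta-\pi)Q_\eta^j\|_V
 \lesssim\eta^2\sum_{j\geq0}e^{-\rho j\eta}\lesssim\eta.
\]
Adding the two estimates proves the bound. For the step count, take $\eta$ to be
a small multiple of $\delta$.
\end{proof}

\section{Explicit Constructions and Examples}\label{sec:examples}

\subsection{Student-$t$ targets and their non-smooth perturbations}

For power-law tails, the pair $(J,\psi)$ depends only on the dimension and the
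tail index.

\begin{corollary}[Student-$t$ fountain]\label{cor:student}
Let $\nu>0$, and let $U$ be locally Lipschitz with $U-(d+\nu)\log\jb{x}$
bounded. Put $a=e^U\jb{x}^{-d-\nu}$, and let $v$ be as in \eqref{eq:student}.
For every $\alpha\neq0$, the diffusion
\[
 dX_t=a(X_t)\left[-\frac{(d+\nu)X_t}{\jb{X_t}^2}+\alpha v(X_t)\right]dt
 +\sqrt{2a(X_t)}\,dW_t
\]
preserves $\pi$, satisfies \eqref{eq:main}, and has $\lambda_\alpha=0$. When
$a\equiv1$ it is \eqref{eq:student}, and Theorem~\ref{thm:euler} applies.
\end{corollary}

\begin{proof}
The function $m(s)=e^{ns}(1+e^{2s})^{-(n+\nu)/2}$ is a profile with
$-m'/m\to\nu$. Hence (T1), (T3) and \eqref{eq:decreasing} hold. Take
$F=\jb{x}^{-n-\nu}=mr^{-n}$ and $U_0=(d+\nu)\log\jb{x}$. By \eqref{eq:current},
\[
 e^{U_0}J\nabla\psi
 =\left(\frac{n+\nu}{n}\,\frac{zy}{\jb{x}},\ \jb{x}-\frac{n+\nu}{n}\,\frac{|y|^2}{\jb{x}}\right),
\]
which is the field $v$ in \eqref{eq:student}. Apply
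Proposition~\ref{prop:radial} and Theorems~\ref{thm:fountain}, \ref{thm:nogap}
and \ref{thm:euler}.
\end{proof}

As in ALD, the target enters only through values of $U$. In the plane, this
current uses the constant rotation matrix and $\psi=x_1\jb{x}^{-1-\nu}$.

\subsection{A target beyond the quadratic clock}

The logarithm in (T2) matters even for smooth radial targets with many finite
moments.

\begin{corollary}[Strict separation]\label{cor:separation}
Let $A>0$, and let $U$ be smooth with
\[
 U(x)=\left[d+A\left(\sqrt2+\sin\log\log|x|\right)\right]\log|x|
 \qquad\text{for large }|x|.
\]
Then $\pi$ is the invariant law of a geometrically ergodic diffusion with
additive noise and a globally Lipschitz drift. No reversible admissible
diffusion for $\pi$ is geometrically ergodic.
\end{corollary}

\begin{proof}
Here $\nabla U\in S^{-1}$, and we may take
$m(s)=\exp(-As(\sqrt2+\sin\log s))$ for large $s$. All moments of positive order
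below $A(\sqrt2-1)$ are finite, and
\[
 -m'(s)/m(s)=A\left(\sqrt2+\sin\log s+\cos\log s\right)\geq0.
\]
Thus (T1) and (T3) hold, and Theorem~\ref{thm:main} gives the first claim. The
right-hand side vanishes along a sequence $s_k\to\infty$, and its derivative is
$O(1/s)$. Therefore $m(s_k+t)/m(s_k)\to1$ for every $t\geq0$, and
$M(s_k)/m(s_k)\to\infty$ by Fatou's lemma. So (T4) fails, and
Theorem~\ref{thm:reversible} gives the second claim.
\end{proof}

\begin{remark}[Light shells]
Neither (T2) nor the jets of Proposition~\ref{prop:general} are redundant in our
argument. Suppose that $\log m(s)$ is within a bounded distance of
$-s-2\sum_{k\geq1}(h_k-|s-4^k|)_+$, where $0\leq h_k\leq4^{k-1}$. Then (T1)
holds, and the largest value of $M/m$ on the $k$th dip is comparable to
$e^{h_k}$. Condition (T3) holds only if $(h_k)$ is bounded. Condition (T2), and
hence geometric ergodicity of some admissible diffusion, holds exactly when
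$e^{h_k}\lesssim4^k$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For doubling densities in dimension at least two, a bounded clock and a stream
current give geometric ergodicity whenever any diffusion with coefficients of
linear growth does. The exact condition is (T1)--(T2), which is strictly weaker
than the condition for reversible dynamics. For smooth targets with essentially
decreasing shell masses, the sampler has additive noise and a Lipschitz drift.
It has no spectral gap, yet its Euler--Maruyama scheme converges geometrically
with a TV bias of first order in the step size.

The results have three limitations. We have not tracked the dependence of the
constants on $d$ or $\alpha$, so we do not claim a smaller computational cost
than the quadratic clock when both methods apply. The doubling assumption
excludes targets whose polynomial decay rate depends on the direction, such as
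products of one-dimensional Student-$t$ laws. Finally, when (T3) fails, our
current has linear growth but need not be globally Lipschitz. The exact tail
criterion for Lipschitz currents remains open.

\begin{thebibliography}{99}
\small

\bibitem{AWWZ26}
P.~Ali, X.~Wang, Y.~Wang and L.~Zhu.
Accelerating non-smooth and heavy-tailed sampling. arXiv:2610.11139, 2026.

\bibitem{AKM12}
A.~Athreya, T.~Kolba and J.~C. Mattingly.
Propagating Lyapunov functions to prove noise-induced stabilization.
\emph{Electron. J. Probab.} 17, 2012.

\bibitem{BL09}
S.~G. Bobkov and M.~Ledoux.
Weighted Poincar\'e-type inequalities for Cauchy and other convex measures.
\emph{Ann. Probab.} 37, 2009.

\bibitem{BM24}
M.~Bre\v{s}ar and A.~Mijatovi\'c.
Subexponential lower bounds for $f$-ergodic Markov processes.
arXiv:2403.14826, 2024.

\bibitem{BM26}
M.~Bre\v{s}ar and A.~Mijatovi\'c.
Diffeomorphic Markov chain Monte Carlo: fast mixing for heavy-tailed
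distributions. arXiv:2608.04284, 2026.

\bibitem{EK86}
S.~N. Ethier and T.~G. Kurtz.
\emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.

\bibitem{FNZ26}
Q.~Feng, H.~M. Nguyen and L.~Zhu.
Underdamped anchored Langevin dynamics. arXiv:2610.36470, 2026.

\bibitem{FLLX26}
Y.~Feng, L.~Li, J.-G. Liu and X.~Xu.
Accelerating sampling via asymptotic relaxation enhancing flows.
arXiv:2604.23981, 2026.

\bibitem{FR05}
G.~Fort and G.~O. Roberts.
Subgeometric ergodicity of strong Markov processes.
\emph{Ann. Appl. Probab.} 15, 2005.

\bibitem{GRW26}
M.~Gao, G.~O. Roberts and A.~Q. Wang.
Limitations of nonreversible lifts for subgeometric diffusions.
arXiv:2611.18548, 2026.

\bibitem{GHW11}
K.~Gaw\c{e}dzki, D.~P. Herzog and J.~Wehr.
Ergodic properties of a model for turbulent dispersion of inertial particles.
\emph{Comm. Math. Phys.} 308, 2011.

\bibitem{GNZZ25}
M.~G\"urb\"uzbalaban, H.~M. Nguyen, X.~Zhang and L.~Zhu.
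Anchored Langevin algorithms. arXiv:2509.19455, 2025.

\bibitem{Ha09}
M.~Hairer. How hot can a heat bath get? \emph{Comm. Math. Phys.} 292, 2009.

\bibitem{HM11}
M.~Hairer and J.~C. Mattingly.
Yet another look at Harris' ergodic theorem for Markov chains.
In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}.
Birkh\"auser, 2011.

\bibitem{HM15}
D.~P. Herzog and J.~C. Mattingly.
Noise-induced stabilization of planar flows I.
\emph{Electron. J. Probab.} 20, 2015.

\bibitem{HMW21}
L.-J. Huang, M.~B. Majka and J.~Wang.
Approximation of heavy-tailed distributions via stable-driven SDEs.
\emph{Bernoulli} 27, 2021.

\bibitem{HHS05}
C.-R. Hwang, S.-Y. Hwang-Ma and S.-J. Sheu.
Accelerating diffusions. \emph{Ann. Appl. Probab.} 15, 1433--1444, 2005.

\bibitem{JG12}
L.~T. Johnson and C.~J. Geyer.
Variable transformation to obtain geometric ergodicity in the random-walk
Metropolis algorithm. \emph{Ann. Statist.} 40, 2012.

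\bibitem{KM12}
I.~Kontoyiannis and S.~P. Meyn.
Geometric ergodicity and the spectral gap of non-reversible Markov chains.
\emph{Probab. Theory Related Fields} 154, 2012.

\bibitem{LNP13}
T.~Leli\`evre, F.~Nier and G.~A. Pavliotis.
Optimal non-reversible linear drift for the convergence to equilibrium of a
diffusion. \emph{J. Stat. Phys.} 152, 2013.

\bibitem{MSH02}
J.~C. Mattingly, A.~M. Stuart and D.~J. Higham.
Ergodicity for SDEs and approximations: locally Lipschitz vector fields and
degenerate noise. \emph{Stochastic Process. Appl.} 101, 2002.

\bibitem{MN26}
A.~Mijatovi\'c and V.~Niraj.
Hypocoercivity of tempered bouncy particle samplers for heavy-tailed targets.
arXiv:2608.29657, 2026.

\bibitem{MX26}
A.~Mijatovi\'c and H.~Xie.
Tempered Langevin diffusions with polynomial-tailed targets: explosions, moment
thresholds and ergodicity. arXiv:2610.30024, 2026.

\bibitem{Mu72}
B.~Muckenhoupt. Hardy's inequality with weights. \emph{Studia Math.} 44, 1972.

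\bibitem{Na73}
Y.~Nambu. Generalized Hamiltonian dynamics. \emph{Phys. Rev. D} 7, 1973.

\bibitem{RS02}
G.~O. Roberts and O.~Stramer.
Langevin diffusions and Metropolis--Hastings algorithms.
\emph{Methodol. Comput. Appl. Probab.} 4, 2002.

\bibitem{RT96}
G.~O. Roberts and R.~L. Tweedie.
Exponential convergence of Langevin distributions and their discrete
approximations. \emph{Bernoulli} 2, 1996.

\end{thebibliography}

\end{document}
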